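\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=27mm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\vare}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\mid}{\,|\,}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
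\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Conditional inference for the growth rate \\[2mm]
 of a stable CIR process \\[2mm] given its driving stable process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A continuously observed stable Cox--Ingersoll--Ross process reveals the path of the
$\alpha$-stable L\'evy process $L$ that drives it, so $L$ is an exact ancillary statistic for the
growth rate. We describe the asymptotic conditional law, given $L$, of the maximum likelihood
estimator (MLE) of the growth rate. With random scaling, the MLE is asymptotically standard normal
for almost every path of $L$, in the subcritical, critical and supercritical cases alike. With
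deterministic scaling, the critical case is exceptional. There the conditional law converges in
distribution to a random normal mixture, directed by a Bernoulli convolution built on a Poisson
point process. Almost surely it does not converge: every centered normal law and every Student law
is among its limit points. No scaling computed from $L$ makes the critical MLE asymptotically
normal, although conditioning on $L$ lowers the order of the Fisher information from $T^2$ to
$T^\alpha$, the order of the observed information.
\end{abstract}

\section{Introduction}

Let $(Y_t)_{t\geq0}$ be the stable Cox--Ingersoll--Ross (CIR) process, that is, the non-negative
solution of
\begin{equation}\label{SDE}
 \dd Y_t=(a-bY_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t+\delta Y_{t-}^{1/\alpha}\,\dd L_t,
 \qquad Y_0=y_0 .
\end{equation}
Here $W$ is a standard Wiener process and $L$ is an independent spectrally positive strictly
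$\alpha$-stable L\'evy process with $\EE(\ee^{-\lambda L_1})=\ee^{\lambda^\alpha/\alpha}$,
$\lambda\geq0$. Throughout, $a,\sigma,\delta\in(0,\infty)$, $\alpha\in(1,2)$ and
$y_0\in[0,\infty)$ are known, and the growth rate $b\in\RR$ is unknown. The model is called
subcritical, critical or supercritical according as $b>0$, $b=0$ or $b<0$.

Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} showed that the maximum likelihood estimator (MLE)
of $b$ based on $(Y_t)_{t\in[0,T]}$ is
\begin{equation}\label{MLE}
 \hb_T=-\frac{Y_T-y_0-aT-\delta\int_0^TY_{s-}^{1/\alpha}\,\dd L_s}{A_T}
      =b-\sigma\frac{M_T}{A_T},
\end{equation}
where $A_T:=\int_0^TY_s\,\dd s$ and $M_T:=\int_0^T\sqrt{Y_s}\,\dd W_s$. They proved strong
consistency for every $b$. For $b\ne0$ they found the limit law and proved that the randomly scaled
error
\[
 N_T:=\sigma^{-1}A_T^{1/2}(\hb_T-b)=-M_T/\sqrt{A_T}
\]
is asymptotically standard normal. To explain why \eqref{MLE} is a statistic, they also noted
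\cite[Remark 4.3]{BBKP} that $L$ itself can be recovered from $Y$ when $a\geq\sigma^2/2$.

That remark has a statistical consequence. The law of $L$ does not involve $b$, so $L$ is an exact
ancillary statistic, and the conditionality principle asks that the precision of $\hb_T$ be
assessed given $L$. \emph{What is the law of the MLE given $L$, and how much of the observed
information $A_T/\sigma^2$ does $L$ determine?}

For $b\ne0$ the conditional limit law is easy to find. For $b=0$, the integral $A_T$ has order
$T^\alpha$, and its limit law does not involve $\sigma$. One may therefore expect that $A_T$ is
asymptotically a function of $L$, and that the MLE is conditionally asymptotically normal. We show
that this is false. Instead,
\begin{equation}\label{main}
 \cL\bigl(T^{\alpha/2}\,\hb_T\mid L\bigr)\distr
 \cL\biggl(\frac{\sigma Z}{\sqrt{\sum_j\zeta_js_j}}\,\bigg|\,\Xi\biggr)
 \qquad\text{as } T\to\infty,
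\end{equation}
in the sense of convergence in distribution of random probability measures. Here
$\Xi=\{(p_j,s_j)\}$ is a Poisson point process on $(0,1)\times(0,\infty)$, the $\zeta_j$ are
conditionally independent Bernoulli variables with means $p_j$, and $Z$ is an independent standard
normal variable. Informally, $L$ fixes the areas $s_j$ of the possible large excursions of $Y$,
while the Wiener process decides which of them take place.

Earlier statistical work on such models is unconditional. Li and Ma \cite{LiMa} studied least
squares estimators for the subcritical pure-jump model. Bayraktar and Cl\'ement \cite{BC1,BC2}
considered estimation from high frequency data. Ben Alaya et al.\ \cite{BKPT} obtained local
asymptotic properties for the growth rate of a CIR process with additive jumps.

Conditional inference for non-ergodic processes was developed by Feigin and Reiser \cite{FR},
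Basawa and Brockwell \cite{BB} and Sweeting \cite{Swe}. In particular, Sweeting gave conditions for
the conditional asymptotic normality of the randomly scaled MLE given an asymptotically ancillary
statistic, such as one that is asymptotically equivalent to the observed information. Our ancillary
is a whole path, and it determines the observed information only in part.

The closest analogue of \eqref{main} known to us concerns hitting times of transient random walks in
a random environment. Peterson and Zeitouni \cite{PZ} proved that in the zero speed regime these
have no almost sure conditional limit law. Peterson and Samorodnitsky \cite{PS}, Dolgopyat and
Goldsheid \cite{DG} and Enriquez et al.\ \cite{ESTZ} found limits in distribution, given by
Poisson-weighted sums of exponential variables. We borrow this mode of convergence. Their proofs use
explicit formulae for the walk in a fixed environment, and we know of no such formulae for
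\eqref{SDE}. We work with $k$ solutions sharing the same $L$, in the spirit of the $k$-point
motions of Le Jan and Raimond \cite{LR}. The drifts of their maxima are encoded by a measure on
$[0,1]$, much as for the sticky Brownian motions of Howitt and Warren \cite{HW}.

Section \ref{Prel} collects known facts and two estimates for $A_T$. In Section \ref{Anc} we show
that $L$ is a statistic for every $a>0$. Section \ref{Noncrit} treats the subcritical and
supercritical cases. In Section \ref{Rep} we study critical solutions driven by the same $L$ and
construct the law $\rho$ that governs the $p_j$, see Theorem \ref{Thm_rho}. Section \ref{Crit}
contains the main results. Theorem \ref{Thm_random} gives the almost sure conditional asymptotic
normality of $N_T$, Theorem \ref{Thm_weak} gives \eqref{main}, Theorem \ref{Thm_points} exhibits
almost sure limit points, and Theorem \ref{Thm_info} deals with scalings computed from $L$ and with
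the conditional Fisher information. Two tools from stochastic calculus are stated in the Appendix.

To our knowledge, inference for \eqref{SDE} given $L$ has not been studied before. The main novelty
is that the Wiener process, which is invisible in the limit law of $T^{-\alpha}A_T$, reappears in
its conditional law. Taking expectations in \eqref{main} also yields the unconditional critical limit
law, which was left open in \cite{BBKP}. This by-product is much easier than the conditional
results, since it does not need Section \ref{Rep}.

\section{Preliminaries}\label{Prel}

We write $\RR_+=[0,\infty)$ and $\RR_{++}=(0,\infty)$. Convergence in probability and in
distribution are denoted by $\stoch$ and $\distr$. Spaces of probability measures carry the weak
topology. The letter $C$ denotes positive constants depending only on $a,\sigma,\delta,\alpha,y_0$,
and $Z$ is a standard normal variable independent of everything else. We put
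\[
 c:=\frac{\delta^\alpha}{\alpha},\qquad \gamma:=1-\frac\alpha2,\qquad
 R_b(z):=\frac{\sigma^2}{2}z^2+cz^\alpha+bz,\qquad R:=R_0 .
\]
The L\'evy measure of $L$ is $m(\dd z)=(\alpha\Gamma(-\alpha))^{-1}z^{-1-\alpha}\,\dd z$ on
$\RR_{++}$. It integrates $z\wedge z^2$, and its image under $z\mapsto xz$ is $x^\alpha m$. When
several values of $b$ occur, $Y^{(b)}$ denotes the solution of \eqref{SDE} with parameter $b$, always
with the same $W$, $L$ and $y_0$. The processes $A^{(b)}$, $M^{(b)}$, $N^{(b)}$ are defined
accordingly.

\begin{Pro}\label{Pro_known}
\textup{(i)} For every non-negative initial value independent of $(W,L)$, the equation in
\eqref{SDE} has a pathwise unique non-negative strong solution. If $Y$, $Y'$ are solutions with the
same $(W,L)$, parameters $b\geq b'$ and $Y_0\leq Y_0'$, then $Y\leq Y'$ almost surely.

\noindent\textup{(ii)} For $t>0$ we have $A_t>0$ almost surely and
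$\EE(Y_t)=y_0\ee^{-bt}+a\int_0^t\ee^{-bs}\,\dd s$. For $\lambda,q\in\RR_+$,
\begin{equation}\label{Laplace}
 \EE(\ee^{-\lambda Y_t-qA_t})=\exp\Bigl\{-y_0u(t)-a\int_0^tu(s)\,\dd s\Bigr\},
 \qquad u'=q-R_b(u),\quad u(0)=\lambda .
\end{equation}

\noindent\textup{(iii)} The MLE $\hb_T$ is a function of the observed path. The laws of the processes
$Y^{(b)}$ on $[0,T]$ are equivalent. The density of the law of $Y^{(b)}$ with respect to that of
$Y^{(0)}$, evaluated at $Y^{(0)}$, is
\[
 \cE_T(b):=\exp\bigl\{-bM_T^{(0)}/\sigma-b^2A_T^{(0)}/(2\sigma^2)\bigr\}.
\]

\noindent\textup{(iv)} If $b>0$, then $A_T/T\to a/b$ almost surely. If $b<0$, then
$\ee^{bT}A_T\to-V/b$ almost surely, where $V:=\lim_{t\to\infty}\ee^{bt}Y_t\in\RR_{++}$. If $b=0$,
then $Y_t$ converges in law to a stationary distribution $\pi$.
\end{Pro}

\noindent{\bf Proof.}
Part (i) follows from Dawson and Li \cite[Theorems 2.2, 2.5 and Proposition 2.4]{DL}. Their
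condition (2.e) holds because $x^{1/\alpha}$ is increasing and
$|x^{1/r}-y^{1/r}|^r\leq|x-y|$ for $r\in\{\alpha,2\}$. For the rest, see
\cite[Propositions 2.1, 2.3, 4.1, 4.2 and Theorems 2.5, 3.1, 7.1]{BBKP}.
\proofend

\begin{Lem}\label{Lem_bounds}
Let $b\in\RR$ and $\theta,T\in\RR_{++}$, and suppose that $q:=R_b(\theta)>0$. Then
\[
 aT\theta-a\theta^2/q\leq-\log\EE(\ee^{-qA_T})\leq(y_0+aT)\theta .
\]
\end{Lem}

\noindent{\bf Proof.}
Take $\lambda=0$ in \eqref{Laplace}. Then $0\leq u\leq\theta$. Convexity gives
$R_b(u)\leq qu/\theta$, hence $(\theta-u)'\leq-(q/\theta)(\theta-u)$ and
$\int_0^\infty(\theta-u(s))\,\dd s\leq\theta^2/q$.
\proofend

For $b=0$, let $Y^{[s]}$ denote the solution started from $0$ at time $s$.

\begin{Lem}\label{Lem_forget}
Let $b=0$, and let $Y$ be a solution on $[s,\infty)$ whose value at time $s$ is independent of the
later increments of $(W,L)$. Then, as $T\to\infty$, the variable $T^{-\alpha}\int_s^TY_t\,\dd t$
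converges in distribution to the law with Laplace transform $\exp\{-a(\lambda/c)^{1/\alpha}\}$, and
$T^{-\alpha}\int_s^T(Y_t-Y_t^{[s]})\,\dd t\stoch0$.
\end{Lem}

\noindent{\bf Proof.}
If $R(\theta)=q=\lambda T^{-\alpha}$, then $T\theta\to(\lambda/c)^{1/\alpha}$ and $\theta^2/q\to0$.
Lemma \ref{Lem_bounds}, applied conditionally on $Y_s$, gives the first claim. The normalized
integrals $I_T\geq I_T'$ of $Y$ and $Y^{[s]}$ thus have the same limit law. So the non-negative
variable $\ee^{-I_T'}-\ee^{-I_T}$ tends to $0$ in mean, and tightness of $I_T$ gives the second
claim.
\proofend

\section{Ancillarity of the driving stable process}\label{Anc}

We work on the canonical space of the driving processes. We denote by $\PP_L$ the regular
conditional probability given $L$, obtained by freezing $L$, and by $\EE_L$ its expectation. For
functionals of $(Y_t)_{t\in[0,T]}$, conditioning on $L$ is the same as conditioning on
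$(L_t)_{t\in[0,T]}$.

\begin{Pro}\label{Pro_anc}
For every $T\in\RR_{++}$, the path $(L_t)_{t\in[0,T]}$ is almost surely a measurable function of
$(Y_t)_{t\in[0,T]}$, and this function does not depend on $b$. For every $b\in\RR$ and every bounded
measurable functional $F$ of the path on $[0,T]$,
\begin{equation}\label{Girsanov}
 \EE_L\bigl(F(Y^{(b)})\bigr)=\EE_L\bigl(F(Y^{(0)})\,\cE_T(b)\bigr)\qquad\text{almost surely.}
\end{equation}
\end{Pro}

\noindent{\bf Proof.}
Fix $t>0$, take $q=0$ and $\lambda>0$ in \eqref{Laplace}, and put $I:=\int_0^tu(s)\,\dd s$. There is
a constant $K$ with $R_b(z)\leq K(z+z^2)$. Hence $(\log u)'\geq-K(1+u)$, and so
$I\geq t\lambda\ee^{-K(t+I)}$. Thus $I\to\infty$ as $\lambda\to\infty$, which gives $\PP(Y_t=0)=0$.

Consequently $\{s:Y_{s-}=0\}$ is almost surely Lebesgue-null. By the compensation formula, it
contains no jump time of $L$. Therefore $\Delta L_s=\Delta Y_s/(\delta Y_{s-}^{1/\alpha})$ for all
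$s$, with $0/0:=0$. As in \cite[Remark 4.3]{BBKP}, we recover $L$ as the compensated sum of its
jumps. Formula \eqref{Girsanov} follows by applying Proposition \ref{Pro_known}(iii) to the product
of $F$ and an arbitrary bounded functional of $(L_t)_{t\in[0,T]}$.
\proofend

\begin{Lem}\label{Lem_support}
If $b=0$ and $r\in\RR_{++}$, then $\PP_L(Y_1>r)>0$ and $\PP_L(Y_1<r)>0$ almost surely.
\end{Lem}

\noindent{\bf Proof.}
By \eqref{Girsanov}, for every $b$,
\[
 \PP\bigl(\PP_L(Y_1^{(0)}>r)=0\bigr)\leq\PP(Y_1^{(b)}\leq r),\qquad
 \PP\bigl(\PP_L(Y_1^{(0)}<r)=0\bigr)\leq\PP(Y_1^{(b)}\geq r).
\]
The second bound tends to $0$ as $b\to\infty$, since $\EE(Y_1^{(b)})\to0$. For the first, take
$\lambda=1$ and $q=0$ in \eqref{Laplace}, and let $K>1$ and $-b\geq R(K)+2K$. Then $u'\geq2K$
whenever $u\in[1,K]$. So $u\geq K$ on $[\frac12,1]$ and $\EE(\exp\{-Y_1^{(b)}\})\leq\ee^{-aK/2}$.
Let $K\to\infty$.
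\proofend

\begin{Rem}\label{Rem_mart}
For almost every $L$, under $\PP_L$ the process $W$ is a Wiener process to whose filtration
$Y^{(b)}$ is adapted. Moreover, $M^{(b)}$ is still the It\^o integral of $\sqrt{Y^{(b)}}$, being an
almost sure limit of Riemann sums. We will also use that a continuous local martingale $B$ with
$B_0=0$ satisfies, by stopping,
\begin{equation}\label{stop}
 \EE\bigl(|B_t|\one_{\{\langle B\rangle_t\leq v\}}\bigr)\leq\sqrt v,\qquad v\in\RR_{++}.
\end{equation}
\end{Rem}

\section{Conditional behavior of the MLE in the subcritical and supercritical cases}\label{Noncrit}

\begin{Thm}\label{Thm_noncrit}
Let $b\ne0$. Almost surely, as $T\to\infty$, we have $\cL(N_T\mid L)\to\cN(0,1)$ and
\begin{align*}
 \cL\bigl(\sqrt T(\hb_T-b)\mid L\bigr)&\to\cN(0,\sigma^2b/a) &&\text{if } b>0,\\
 \cL\bigl(\ee^{-bT/2}(\hb_T-b)\mid L\bigr)&\to\cL\bigl(\sigma Z\sqrt{-b/V}\mid L\bigr)
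 &&\text{if } b<0 .
\end{align*}
\end{Thm}

\noindent{\bf Proof.}
By Fubini's theorem, the almost sure limits in Proposition \ref{Pro_known}(iv) hold
$\PP_L$-almost surely for almost every $L$. By Remark \ref{Rem_mart}, Theorem \ref{Thm_Zanten}
applies to $M$ under $\PP_L$, with $v_T=T$ or $v_T=\ee^{-bT}$. The claims follow from \eqref{MLE}
and the continuous mapping theorem.
\proofend

\section{Critical processes driven by the same stable process}\label{Rep}

In this section $b=0$. Let $W^1=W,W^2,\ldots$ be independent Wiener processes, independent of $L$.
We extend all these processes, including $L$, to the time axis $\RR$. Let $(\cF_t)$ be the usual
filtration of their increments, and let $(\vartheta_t)$ be the shifts of the increments. The map
$\vartheta_1$ is ergodic. From now on $\PP_L$ refers to the two-sided $L$, which changes nothing for
$Y$. Let $Y^i$ be the solution of \eqref{SDE} driven by $(W^i,L)$.

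We first construct stationary solutions by the monotone scheme of Loynes \cite{Loy}. By Proposition
\ref{Pro_known}, $Y_0^{[-n]}$ increases to a variable $X_0^1$ with law $\pi$. Let $X^1$ be the
solution on $\RR_+$ started from $X_0^1$. By comparison, $X_t^1\geq X_0^1\circ\vartheta_t$. Both
sides have law $\pi$, so they agree almost surely. Define $X^i$ in the same way from $(W^i,L)$.
Given $L$, the processes $X^i$ are independent and identically distributed, and so are the $Y^i$.
Lemma \ref{Lem_support} holds for every initial value, and $X_0^1$ depends only on the increments
before time $0$. Hence Fubini's theorem and stationarity give
\begin{equation}\label{support}
 \PP_L(X_0^1>r)>0\quad\text{and}\quad\PP_L(X_0^1<r)>0\qquad\text{almost surely, for } r\in\RR_{++}.
\end{equation}

For a given $k\in\NN$, put $\bX:=(X^1,\ldots,X^k)$ and $\Sigma:=X^1+\cdots+X^k$. Since $\pi$ has
infinite mean, we often condition on $\cF_0$. Under this conditioning, $\Sigma_t-kat$ is a martingale.

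By an \emph{additive functional} we mean a continuous adapted process $G$ of finite variation such
that $G_{s+t}-G_s=G_t\circ\vartheta_s$ almost surely for all $s,t\in\RR_+$. We call it integrable if
its variation on $[0,1]$ has finite mean. In that case $G_t/t\to\EE(G_1)$ in mean by the ergodic
theorem, so
\begin{equation}\label{erg}
 t^{-1}\EE(G_t\mid\cF_0)\stoch\EE(G_1)\qquad\text{as } t\to\infty .
\end{equation}
By truncating the increments, \eqref{erg} also holds if $G$ is non-decreasing and $\EE(G_1)=\infty$.

The next lemma rests on the fact that a jump of $L$ never changes the order of the $X^i$. They can
therefore be ranked like continuous semimartingales, for which see Banner and Ghomrasni \cite{BG}.

\begin{Lem}\label{Lem_lattice}
\textup{(i)} Let $X$ be obtained from $X^1,\ldots,X^k$ by finitely many operations $\vee$ and
$\wedge$. Then
\begin{equation}\label{decomp}
 X_t=X_0+J_t^X+B_t^X+\delta\int_0^tX_{s-}^{1/\alpha}\,\dd L_s ,
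\end{equation}
where $J^X$ is an integrable additive functional and $B^X$ is a continuous local martingale with
$B^X_0=0$ and $\langle B^X\rangle_t=\sigma^2\int_0^tX_s\,\dd s$. Moreover,
\begin{gather}
 t^{-1}\EE(X_t\mid\cF_0)\stoch\kappa(X):=\EE(J_1^X)\qquad\text{as } t\to\infty,\label{rate}\\
 R(\lambda)\EE(X_0\ee^{-\lambda X_0})=\lambda\EE\int_0^1\ee^{-\lambda X_s}\,\dd J_s^X,
 \qquad\lambda\in\RR_{++}.\label{balance}
\end{gather}

\noindent\textup{(ii)} If $X=\min_{i\leq k}X^i$, then $at-J_t^X$ is non-decreasing.

\noindent\textup{(iii)} For $k\geq2$, let $U\geq U'$ be the two largest of $X^1,\ldots,X^k$. Then
$\ell_t:=J_t^U-at$ and $\ell_t':=J_t^U+J_t^{U'}-2at$ are non-decreasing, and $\dd\ell$ is carried by
$\{t:U_t=U_t'\}$.
\end{Lem}

\noindent{\bf Proof.}
(i) Suppose that \eqref{decomp} holds with the stated $B^X$. Since $X\leq\Sigma$, we have
$\EE(\int_0^tX_s\,\dd s\mid\cF_0)<\infty$. Also,
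$\int(x^{1/\alpha}z)\wedge(x^{1/\alpha}z)^2\,m(\dd z)=Cx$. So the last two terms in \eqref{decomp}
are martingales given $\cF_0$, and
\begin{equation}\label{mean}
 \EE(J_t^X\mid\cF_0)=\EE(X_t\mid\cF_0)-X_0\leq\Sigma_0+kat .
\end{equation}

We prove \eqref{decomp} by induction, starting from $J_t^{X^i}=at$. Assume it for $X$ and $X'$. The
map $x\mapsto x+\delta zx^{1/\alpha}$ is strictly increasing, so jumps preserve the sign of $X-X'$.
Apply Theorem \ref{Thm_Tanaka} to $X-X'$, and let $\Lambda$ be the local time. The sum over jumps
vanishes, and $X\vee X'=X'+(X-X')^+$ satisfies \eqref{decomp} with
\begin{equation}\label{maxJ}
 \dd J^{X\vee X'}=\one_{\{X_->X_-'\}}\,\dd J^X+\one_{\{X_-\leq X_-'\}}\,\dd J^{X'}
 +\tfrac12\,\dd\Lambda .
\end{equation}
The martingale $B^{X\vee X'}$ is given by the same formula without $\Lambda$, so it has the required
bracket. For $X\wedge X'=X+X'-X\vee X'$, the indicators are exchanged and $\Lambda$ changes sign.
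Stochastic integrals commute with the shifts, so $\Lambda$ and the new processes $J$ are additive
functionals. By \eqref{maxJ}, $\frac12\Lambda$ is at most $J^{X\vee X'}$ plus the variations of
$J^X$ and $J^{X'}$. Hence \eqref{mean} and \eqref{erg} give $\EE(\Lambda_1)<\infty$, which completes
the induction.

Now \eqref{rate} follows from \eqref{mean} and \eqref{erg}. By It\^o's formula,
\[
 \ee^{-\lambda X_t}-R(\lambda)\int_0^tX_s\ee^{-\lambda X_s}\,\dd s
 +\lambda\int_0^t\ee^{-\lambda X_s}\,\dd J_s^X
\]
is a local martingale. Its supremum on $[0,1]$ is integrable, so stationarity gives \eqref{balance}.

(ii) This follows by induction from the formula for $J^{X\wedge X'}$.

(iii) We use induction on $k$, and mark with a tilde the objects built from $X^1,\ldots,X^{k-1}$.
Since $U=\widetilde U\vee X^k$, formula \eqref{maxJ} gives
$\dd\ell=\one_{\{\widetilde U>X^k\}}\,\dd\widetilde\ell+\frac12\dd\Lambda$, where
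$\widetilde\ell=0$ if $k=2$. Left limits may be dropped here, since the integrators are continuous.
The two terms are carried by $\{\widetilde U=\widetilde U'>X^k\}$ and $\{\widetilde U=X^k\}$, and
both sets lie in $\{U=U'\}$.

For $k=2$ we have $\ell'=0$. For $k>2$, the unordered pairs $\{U,U'\}$ and
$\{\widetilde U,\widetilde U'\vee X^k\}$ coincide. We add up \eqref{decomp} over each pair and use
that a continuous local martingale of finite variation is constant. This gives, with another local
time $\Lambda'$,
\[
 \dd\ell'=\dd\widetilde\ell+\one_{\{\widetilde U'>X^k\}}(\dd\widetilde\ell'-\dd\widetilde\ell)
 +\tfrac12\,\dd\Lambda'\geq0 .
\]
\proofend

Put $\kappa_k:=\kappa(X^1\vee\cdots\vee X^k)$. By \eqref{rate}, this sequence is non-decreasing and
$a\leq\kappa_k\leq ka$. The next estimate shows that it is far from both bounds.

\begin{Pro}\label{Pro_kappa}
We have $\kappa_k\to\infty$ as $k\to\infty$, and $\kappa_k\leq C\log^2(k+1)$ for all $k\in\NN$.
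\end{Pro}

\noindent{\bf Proof.}
Let $k\geq2$. By \eqref{balance}, $\EE(U_0\ee^{-\lambda U_0})\leq\kappa_k\lambda^{1-\alpha}/c$.
Integrating in $\lambda$, we get
\begin{equation}\label{tail}
 \EE(1-\ee^{-\lambda U_0})\leq C\kappa_k\lambda^{2\gamma},\qquad\lambda\in\RR_{++}.
\end{equation}
By \eqref{support} and conditional independence, $U_0\to\infty$ almost surely as $k\to\infty$. Hence
$C\lambda^{2\gamma}\lim_k\kappa_k\geq1$ for every $\lambda$, and so $\kappa_k\to\infty$. Further,
\eqref{tail} gives $\PP(U_0^\gamma>x)\leq C\kappa_kx^{-2}$. Since $\kappa_k\geq a$, it follows that
\begin{equation}\label{moment}
 \EE\bigl((1+U_0)^\gamma\bigr)\leq C\sqrt{\kappa_k}.
\end{equation}

The gap $D:=U-U'$ equals $\sum_{i\leq k}(U-\max_{j\ne i}X^j)$. So, by \eqref{rate},
\begin{equation}\label{gap}
 \EE(2\ell_1-\ell_1')=\kappa(U)-\kappa(U')=k(\kappa_k-\kappa_{k-1}).
\end{equation}
To bound this quantity, we apply It\^o's formula to
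\[
 \Psi(U,D):=\frac{wD}{w+D},\qquad w:=(1+U)^{\alpha/2},
\]
and estimate the three parts of the compensator. Note that $0\leq\Psi\leq w\wedge U$.

\emph{First order terms.} We have $\partial_U\Psi\geq0$. Also $\partial_D\Psi=w^2/(w+D)^2\leq1$,
with equality when $D=0$. By Lemma \ref{Lem_lattice}(iii),
\[
 \partial_U\Psi\,\dd J^U+\partial_D\Psi\,(2\,\dd\ell-\dd\ell')\geq2\,\dd\ell-\dd\ell' .
\]

\emph{Second order terms.} The second derivatives of $wD/(w+D)$ in $(w,D)$ are bounded in absolute
value by $2/w$. As a function of $U$, the weight satisfies $|w'|\leq1$ and $|w''|\leq1/w$. So the
second derivatives of $\Psi$ are bounded by $C/w$. The brackets of the continuous martingale parts
of $U$ and $D$ have densities at most $4\sigma^2U$. These terms are therefore bounded in absolute
value by $CUw^{-1}\,\dd t\leq C(1+U)^\gamma\,\dd t$.

\emph{Jump terms.} These vanish if $D=0$, so let $D>0$. A jump of $L$ of size $z$ sends $(U,D)$ to
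$((1+x)U,(1+vx)D)$, where
\[
 x:=\delta U^{1/\alpha-1}z,\qquad v:=\frac{U^{1/\alpha}-(U')^{1/\alpha}}{U^{1/\alpha-1}D}\in[0,1].
\]
Let $F(x)$ be the value of $\Psi$ after the jump. Then
\[
 g(x):=\frac1{F(x)}=\frac1w\Bigl(1+\frac{U}{1+U}\,x\Bigr)^{-\alpha/2}+\frac1D(1+vx)^{-1}.
\]
Thus $g(0)/(1+x)\leq g(x)\leq g(0)$, $-g\leq g'\leq0$ and $0\leq g''\leq2g$. It follows that
$F(0)\leq F(x)\leq(1+x)F(0)$, $0\leq F'\leq F$ and $|F''|\leq2F$, whence
\[
 |F(x)-F(0)-xF'(0)|\leq2F(0)(x\wedge x^2).
\]
The image of $m$ under $z\mapsto x$ is $\delta^\alpha U^{1-\alpha}m$. So the jump part of the
compensator is bounded in absolute value by
$C(w\wedge U)U^{1-\alpha}\,\dd t\leq C(1+U)^\gamma\,\dd t$.

For a stopping time $\tau\leq t$, Jensen's inequality gives
$\EE(\Psi(U_\tau,D_\tau)\mid\cF_0)\leq(1+\Sigma_0+kat)^{\alpha/2}$. By localization and dominated
convergence,
\[
 \EE\Bigl(2\ell_t-\ell_t'-C\int_0^t(1+U_s)^\gamma\,\dd s\,\Big|\,\cF_0\Bigr)
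 \leq(1+\Sigma_0+kat)^{\alpha/2}.
\]
Divide by $t$ and let $t\to\infty$. By \eqref{erg}, \eqref{moment} and \eqref{gap}, we obtain
$k(\kappa_k-\kappa_{k-1})\leq C\sqrt{\kappa_k}$, with $C$ independent of $k$. Hence
$\sqrt{\kappa_k}-\sqrt{\kappa_{k-1}}\leq C/k$, and we sum over $k$.
\proofend

\begin{Thm}\label{Thm_rho}
Put $p_t(r):=\PP_L(Y_t>r)$. As $t\to\infty$, the probability measures
\[
 \rho_t(\cdot):=\frac1{\EE(Y_t)}\EE\int_0^\infty p_t(r)\one_{\{p_t(r)\in\,\cdot\,\}}\,\dd r
\]
converge weakly to a probability measure $\rho$ on $[0,1]$, which is determined by
\begin{equation}\label{kappa_rho}
 \kappa_k=a\int\frac{1-(1-p)^k}{p}\,\rho(\dd p),\qquad k\in\NN .
\end{equation}
It depends only on $\alpha$ and $a/\sigma^2$, and it is concentrated on $(0,1)$. Moreover,
$\int p^{-s}\rho(\dd p)<\infty$ if and only if $s<1$.
\end{Thm}

\noindent{\bf Proof.}
By comparison, $\EE(|X_t^i-Y_t^i|\mid\cF_0)=|X_0^i-y_0|$. So \eqref{rate} yields
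\[
 t^{-1}\EE\Bigl(\max_{i\leq k}Y_t^i\Bigr)\to\kappa_k,\qquad
 t^{-1}\EE\Bigl(\min_{i\leq k}Y_t^i\Bigr)\to\kappa\Bigl(\min_{i\leq k}X^i\Bigr).
\]
By conditional independence, the two expectations equal $\EE(Y_t)=y_0+at$ times the
$\rho_t$-integrals of the polynomials $(1-(1-p)^k)/p$ and $p^{k-1}$, respectively. Both families
span all polynomials. This proves the convergence, \eqref{kappa_rho} and uniqueness.

Let $X:=\min_{i\leq k}X^i$. By \eqref{balance} with $\lambda=1$ and Lemma \ref{Lem_lattice}(ii),
\[
 a\rho(\{1\})\leq a\int p^{k-1}\rho(\dd p)=\kappa(X)\leq R(1)\EE(X_0\ee^{-X_0})+a\EE(1-\ee^{-X_0}).
\]
By \eqref{support}, $X_0\to0$ almost surely as $k\to\infty$. Hence $\rho(\{1\})=0$.

The integrand in \eqref{kappa_rho} is at least $(1-\ee^{-1})k$ on $[0,1/k]$. So Proposition
\ref{Pro_kappa} gives $\rho([0,1/k])\leq Ck^{-1}\log^2(k+1)$. Therefore $\rho(\{0\})=0$ and
$\int p^{-s}\rho(\dd p)<\infty$ for $s<1$. By monotone convergence,
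$a\int p^{-1}\rho(\dd p)=\lim_k\kappa_k=\infty$.

Finally, for $x,\tau\in\RR_{++}$, the processes $(xY^i_{\tau t})_{t\geq0}$ solve the same system with
$(a,\sigma^2,\delta^\alpha)$ replaced by
$(x\tau a,x\tau\sigma^2,x^{\alpha-1}\tau\delta^\alpha)$, and $\kappa_k/a$ is unchanged. Since
$\alpha\ne2$, we can choose $x$ and $\tau$ so that the new triple is $(a/\sigma^2,1,1)$.
\proofend

Next we show that, on the scale that matters for $A_T$, any two solutions are either nearly equal
or of different orders of magnitude.

\begin{Lem}\label{Lem_rays}
Let $h:\RR_+^k\to\RR$ be continuous, positively homogeneous of degree $1$, and zero on $\{0,1\}^k$.
Then $T^{-\alpha}\int_0^T|h(\bX_t)|\,\dd t\stoch0$ as $T\to\infty$.
\end{Lem}

\noindent{\bf Proof.}
Let $f_\vare(\bx):=(\vare^2+\|\bx\|^2)^{1/2}$, with the Euclidean norm, and put
\[
 Q_\vare(\bx):=\int_0^\infty\bigl(f_\vare(\bx+\delta z\bx^{1/\alpha})-f_\vare(\bx)
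 -\delta z\langle\nabla f_\vare(\bx),\bx^{1/\alpha}\rangle\bigr)\,m(\dd z),\qquad\vare\in\RR_+ .
\]
Powers are taken coordinatewise, and $Q_0(0):=0$. For $\vare>0$, the function $f_\vare$ is smooth,
convex and non-decreasing in each coordinate on $\RR_+^k$. So the drift and diffusion terms in
It\^o's formula for $f_\vare(\bX)$ are non-negative, and localization gives
\[
 \EE\Bigl(\int_0^tQ_\vare(\bX_s)\,\dd s\,\Big|\,\cF_0\Bigr)\leq\vare+\Sigma_0+kat .
\]
By Fatou's lemma this also holds for $\vare=0$. Writing $Q:=Q_0$, we get from \eqref{erg} that
$\EE(Q(\bX_0))\leq ka$.

The function $Q$ is lower semicontinuous away from $0$ by Fatou's lemma. It is homogeneous of degree
$2-\alpha$ by the scaling of $m$. It vanishes only if $\bx^{1/\alpha}$ is parallel to $\bx$, that is,
if $\bx$ is a multiple of a point of $\{0,1\}^k$. So for $\eta>0$ it is bounded away from $0$ on the
compact set $\{\|\bx\|=1,\ |h(\bx)|\geq\eta\}$. Hence there is a constant $K$ such that
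$|h(\bx)|\leq\eta\|\bx\|+K\|\bx\|^{\alpha-1}Q(\bx)$. For every $r>0$ we obtain
\begin{align*}
 \frac1{T^\alpha}\int_0^T|h(\bX_t)|\,\dd t
 &\leq\frac{\eta}{T^\alpha}\int_0^T\Sigma_t\,\dd t
  +\frac{Kr^{\alpha-1}}{T^\alpha}\int_0^TQ(\bX_t)\,\dd t\\
 &\quad+K\Bigl(\sup_{t\leq T}\frac{\Sigma_t}{T}\Bigr)^{\alpha-1}
   \frac1T\int_0^TQ(\bX_t)\one_{\{\|\bX_t\|>r\}}\,\dd t .
\end{align*}
For $T\geq1$, the variables $T^{-\alpha}\int_0^T\Sigma_t\,\dd t$ and $\sup_{t\leq T}\Sigma_t/T$ are
tight, by Lemma \ref{Lem_forget} and Doob's inequality. The mean of the second term tends to $0$. The
last time average has mean $\EE(Q(\bX_0)\one_{\{\|\bX_0\|>r\}})$. Let $T\to\infty$, then
$r\to\infty$, and then $\eta\downarrow0$.
\proofend

Define a measure $\Pi$ on $\RR_{++}$ by
\[
 \Pi(\dd s):=\frac{s^{-1-1/\alpha}\,\dd s}{\alpha c^{1/\alpha}\,\Gamma(1-1/\alpha)},
 \qquad\text{so that}\qquad\int_0^\infty(1-\ee^{-\lambda s})\,\Pi(\dd s)=(\lambda/c)^{1/\alpha}.
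\]

\begin{Pro}\label{Pro_joint}
For all $k\in\NN$ and $\lambda_1,\ldots,\lambda_k\in\RR_+$,
\[
 \lim_{T\to\infty}\EE\exp\Bigl\{-\sum_{i=1}^k\frac{\lambda_i}{T^\alpha}\int_0^TY_t^i\,\dd t\Bigr\}
 =\ee^{-\varkappa},\qquad
 \varkappa:=a\iint\Bigl(1-\prod_{i=1}^k(1-p+p\ee^{-\lambda_is})\Bigr)\frac{\rho(\dd p)}{p}\,\Pi(\dd s).
\]
\end{Pro}

\noindent{\bf Proof.}
By Lemma \ref{Lem_forget}, we may replace $Y^i$ by $X^i$. For non-empty $K\subset\{1,\ldots,k\}$, put
$X^K:=\max_{i\in K}X^i$ and
\[
 \omega_K:=\int_0^\infty\prod_{i\in K}(1-\ee^{-\lambda_is})\prod_{i\notin K}\ee^{-\lambda_is}\,
 \Pi(\dd s)\in\RR_+ .
\]
The integrand is the probability that $K$ is obtained by selecting each $i$ independently with
probability $1-\ee^{-\lambda_is}$. From this and \eqref{kappa_rho} we get, for every
$I\subset\{1,\ldots,k\}$,
\begin{equation}\label{weights}
 \sum_{K:\,K\cap I\ne\emptyset}\omega_K=\Bigl(\frac1c\sum_{i\in I}\lambda_i\Bigr)^{1/\alpha},
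 \qquad\sum_K\omega_K\kappa_{|K|}=\varkappa .
\end{equation}
Let $G$, $J$, $B$ and $H$ be the sums over $K$, with weights $\omega_K$, of $X^K$, $J^{X^K}$,
$B^{X^K}$ and $(X^K)^{1/\alpha}$, respectively. By \eqref{decomp},
$G_t-G_0-J_t=B_t+\delta\int_0^tH_{s-}\,\dd L_s$. So It\^o's formula shows that
\[
 \Theta_t:=\exp\Bigl\{-\frac{G_t-G_0-J_t}{T}-\frac{\langle B\rangle_t}{2T^2}
 -\frac{c}{T^\alpha}\int_0^tH_s^\alpha\,\dd s\Bigr\}
\]
is a local martingale. Up to $\tau:=T\wedge\inf\{t\geq0:G_0+J_t\geq(\varkappa+1)T\}$ it is bounded by
$\ee^{\varkappa+1}$. Hence $\EE(\Theta_\tau)=1$.

Now let $T\to\infty$. The process $J$ is non-decreasing, and $J_T/T\stoch\varkappa$ by
\eqref{weights}. Thus $\PP(\tau=T)\to1$. Stationarity gives $(G_T-G_0)/T\stoch0$. Since $\alpha<2$,
Lemma \ref{Lem_forget} gives $\langle B\rangle_T/T^2\stoch0$. Finally,
$cH^\alpha-\sum_i\lambda_iX^i=h(\bX)$, where $h$ satisfies the assumptions of Lemma \ref{Lem_rays} by
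the first identity in \eqref{weights}. Therefore
\[
 \Theta_\tau-\exp\Bigl\{\varkappa-\sum_{i=1}^k\frac{\lambda_i}{T^\alpha}\int_0^TX_t^i\,\dd t\Bigr\}
 \stoch0,
\]
and bounded convergence concludes the proof.
\proofend

\section{Conditional behavior of the MLE in the critical case}\label{Crit}

We begin with the random scaling. The argument of Section \ref{Noncrit} is not available, since
$T^{-\alpha}A_T$ converges only in law. We average over a small interval of values of $b$ and use
Stein's identity, a device that we take from Woodroofe \cite{Woo}. We then remove the averaging by
the comparison theorem.

\begin{Thm}\label{Thm_random}
Let $b=0$. Almost surely, for all $\xi\in\RR$ and $\lambda\in\RR_+$,
\begin{equation}\label{indep}
 \EE_L\Bigl(\bigl(\ee^{\ii\xi N_t}-\ee^{-\xi^2/2}\bigr)\ee^{-\lambda A_t/t^\alpha}\Bigr)\to0
 \qquad\text{as } t\to\infty .
\end{equation}
In particular, $\cL(N_t\mid L)\to\cN(0,1)$ almost surely.
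\end{Thm}

\noindent{\bf Proof.}
For large $n\in\NN$, put
\[
 T:=2^n,\quad\beta:=T^{(\gamma-\alpha)/2},\quad r:=n^{-2}T^\alpha,\quad
 \bar r:=n^4T^\alpha,\quad d:=T^{\alpha-\gamma/4},
\]
and note that $\beta T^{\alpha-1}=T^{-\gamma/2}$. Consider the event
\[
 \Omega_n:=\bigl\{A_{T/2}^{(\beta)}\geq r,\ \ A_T^{(-\beta)}\leq\bar r,\ \
 A_T^{(-\beta)}-A_T^{(\beta)}\leq d\bigr\}.
\]

\emph{Step 1: $\sum_n\PP(\Omega_n^c)<\infty$.}
First take $\theta:=n/T$ and $q:=R_\beta(\theta)$. Then $q\sim c\theta^\alpha$ as $n\to\infty$, so
$qr\leq1$ and $\theta^2/q\leq1$ for large $n$. Lemma \ref{Lem_bounds} gives
$\PP(A_{T/2}^{(\beta)}<r)\leq C\ee^{-an/2}$.

Next take $\theta:=1/(n^2T)$ and $q:=R_{-\beta}(\theta)$. Again $q\sim c\theta^\alpha$, so
$1/q\leq\bar r$ and $\theta^2/q\leq CT^{\alpha-2}$ for large $n$. Lemma \ref{Lem_bounds} gives
\[
 \PP(qA_T^{(-\beta)}>1)\leq C\EE\bigl(1-\ee^{-qA_T^{(-\beta)}}\bigr)\leq Cn^{-2}.
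\]
Let $\theta'\in(0,\theta)$ solve $R_\beta(\theta')=q$. Since $R$ is convex and $R(\theta)\geq q$,
\[
 q(\theta-\theta')/\theta\leq R(\theta)-R(\theta')=\beta(\theta+\theta')\leq2\beta\theta .
\]
Using both bounds of Lemma \ref{Lem_bounds}, we get
\[
 \EE\bigl(\ee^{-qA_T^{(\beta)}}-\ee^{-qA_T^{(-\beta)}}\bigr)
 \leq y_0\theta+aT(\theta-\theta')+a\theta^2/q\leq CT^{-\gamma/2}.
\]
The variable under the expectation is non-negative. It is at least $qd/\ee$ on the event
$\{qA_T^{(-\beta)}\leq1,\ A_T^{(-\beta)}-A_T^{(\beta)}>d\}$. This event therefore has probability at
most $Cn^4T^{-\gamma/4}$, and Step 1 follows. In particular,
\[
 \vare_n:=\PP_L(\Omega_n^c)+n^5T^{-\gamma/8}\to0\qquad\text{almost surely.}
\]

\emph{Step 2: continuity in $b$.}
Fix $t\in[T/2,T]$ and $|b|\leq\beta$. Both $Y^{(b)}$ and $Y=Y^{(0)}$ lie between $Y^{(\beta)}$ and
$Y^{(-\beta)}$. So on $\Omega_n$ we have $A_t,A_t^{(b)}\in[r,\bar r]$, and both $|A_t^{(b)}-A_t|$ and
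$\langle M^{(b)}-M\rangle_t$ are at most $\int_0^t|Y_s^{(b)}-Y_s|\,\dd s\leq d$. Applying
\eqref{stop} under $\PP_L$ to $M^{(b)}-M$ and to $M$, we obtain
\[
 \EE_L\bigl(|N_t^{(b)}-N_t|\one_{\Omega_n}\bigr)\leq\sqrt{d/r}+\sqrt{\bar r}\,d\,r^{-3/2}\leq2\vare_n .
\]
Put $f(x):=\ee^{\ii\xi x}-\ee^{-\xi^2/2}$, $\chi(x):=\ee^{-\lambda x/t^\alpha}\one_{\{x\geq r\}}$,
$z_b:=N_t-b\sqrt{A_t}/\sigma$, and
\[
 \varphi(b):=\EE_L\bigl(f(z_b)\chi(A_t)\cE_t(b)\bigr).
\]
By \eqref{Girsanov}, $\varphi(b)=\EE_L(f(N_t^{(b)})\chi(A_t^{(b)}))$. Hence
\begin{equation}\label{cont}
 |\varphi(b)-\varphi(0)|\leq C(1+|\xi|+\lambda)\vare_n .
\end{equation}
This holds almost surely for each $b$, and so almost surely for almost all $b\in[-\beta,\beta]$.

\emph{Step 3: averaging over $b$.}
The function $\psi(x):=\ee^{x^2/2}\int_{-\infty}^xf(z)\ee^{-z^2/2}\,\dd z$ is bounded by
$\sqrt{2\pi}$, because $|f|\leq2$ and $\EE(f(Z))=0$. Since $\cE_t(b)=\exp\{(N_t^2-z_b^2)/2\}$,
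\[
 \int_{-\beta}^\beta f(z_b)\cE_t(b)\,\dd b
 =\frac{\sigma}{\sqrt{A_t}}\bigl(\psi(z_{-\beta})\cE_t(-\beta)-\psi(z_\beta)\cE_t(\beta)\bigr).
\]
As $\EE_L(\cE_t(b))=1$, Fubini's theorem gives
\[
 \Bigl|\frac1{2\beta}\int_{-\beta}^\beta\varphi(b)\,\dd b\Bigr|\leq\frac{C}{\beta\sqrt r}
 =CnT^{-\gamma/2}\leq C\vare_n .
\]
The left-hand side of \eqref{indep} differs from $\varphi(0)$ by at most $2\vare_n$. By \eqref{cont},
it is therefore bounded in absolute value by $C(1+|\xi|+\lambda)\vare_n$. Almost surely, this bound
holds for all large $n$ and all rational $t\in[2^{n-1},2^n]$, $\xi$ and $\lambda$. By continuity it
extends to all real values.
\proofend

Together with Theorem \ref{Thm_noncrit}, this shows that for every $b\in\RR$ and $z>0$ the interval
$\hb_T\pm z\sigma/\sqrt{A_T}$ has asymptotic conditional coverage $\PP(|Z|\leq z)$, for almost every
path of $L$.

We turn to the deterministic scaling. Let $\Xi=\{(p_j,s_j)\}$ be a Poisson point process on
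$(0,1)\times\RR_{++}$ with intensity $a\,p^{-1}\rho(\dd p)\,\Pi(\dd s)$. Given $\Xi$, let the
$\zeta_j$ be independent Bernoulli variables with means $p_j$, and put
\[
 S:=\sum_j\zeta_js_j .
\]
By thinning, $\EE(\ee^{-\lambda S})=\exp\{-a(\lambda/c)^{1/\alpha}\}$, so $S\in\RR_{++}$ almost
surely. The variable $\EE(S\mid\Xi)=\sum_jp_js_j$ has Laplace transform
\begin{equation}\label{condmean}
 \exp\Bigl\{-a(\lambda/c)^{1/\alpha}\int p^{1/\alpha-1}\rho(\dd p)\Bigr\},
\end{equation}
so it is almost surely finite by Theorem \ref{Thm_rho}.

\begin{Thm}\label{Thm_weak}
Let $b=0$. Then, as $T\to\infty$,
\[
 \cL\bigl((N_T,T^{-\alpha}A_T)\mid L\bigr)\distr\cN(0,1)\otimes\cL(S\mid\Xi),\qquad
 \cL\bigl(T^{\alpha/2}\,\hb_T\mid L\bigr)\distr\cL\bigl(\sigma Z/\sqrt S\mid\Xi\bigr).
\]
In particular, $T^{\alpha/2}\,\hb_T\distr\sigma Z/\sqrt S$.
\end{Thm}

\noindent{\bf Proof.}
The mean measures of the random measures $\cL((N_T,T^{-\alpha}A_T)\mid L)$, $T\geq1$, are tight by
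Lemma \ref{Lem_forget} and Theorem \ref{Thm_random}. Hence so are the laws of these random measures.
The law of a random probability measure $\mu$ on $\RR\times\RR_+$ is determined by the mixed moments
of the bounded variables $\int\ee^{\ii\xi x-\lambda s}\mu(\dd x,\dd s)$. By \eqref{indep}, the
conditional independence of the $Y^i$, and Proposition \ref{Pro_joint},
\[
 \EE\prod_{i=1}^k\EE_L\bigl(\ee^{\ii\xi_iN_T-\lambda_iA_T/T^\alpha}\bigr)
 \to\ee^{-\varkappa}\prod_{i=1}^k\ee^{-\xi_i^2/2}.
\]
On the other hand, the exponential formula for Poisson point processes gives
\[
 \EE\prod_{i=1}^k\EE(\ee^{-\lambda_iS}\mid\Xi)
 =\EE\prod_j\prod_{i=1}^k(1-p_j+p_j\ee^{-\lambda_is_j})=\ee^{-\varkappa}.
\]
This proves the first convergence. Taking images under $(x,s)\mapsto\sigma x/\sqrt s$ is continuous
at measures carried by $\{s>0\}$, which gives the second. The last claim follows by taking
expectations.
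\proofend

\begin{Thm}\label{Thm_points}
Let $b=0$. For almost every path of $L$ the following holds. For every infinitely divisible law $\nu$
on $\RR_+$ with $\nu(\{0\})=0$, there are times $t_n\to\infty$ such that
\[
 \cL\bigl(t_n^{\alpha/2}\,\hb_{t_n}\mid L\bigr)\to\cL\bigl(\sigma Z/\sqrt{S_\nu}\bigr),
\]
where $S_\nu$ has law $\nu$. In particular, all non-degenerate centered normal laws and all Student
laws are limit points of $\cL(T^{\alpha/2}\,\hb_T\mid L)$.
\end{Thm}

\noindent{\bf Proof.}
Let $\mathcal S$ be the support of the law of $\cL(S\mid\Xi)$, and put
$\mu_T:=\cL(T^{-\alpha}A_T\mid L)$. We first show that almost surely every element of $\mathcal S$ is
a limit point of $(\mu_T)$. By Lemma \ref{Lem_forget}, we can choose deterministic times
$T_n\uparrow\infty$ recursively so that
\[
 \EE\bigl(1\wedge|T_n^{-\alpha}A_{T_n}-I_n|\bigr)\leq2^{-n},\qquad\text{where}\quad
 I_n:=T_n^{-\alpha}\int_{T_{n-1}}^{T_n}Y_t^{[T_{n-1}]}\,\dd t .
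\]
Then the bounded Lipschitz distance between $\mu_{T_n}$ and $\cL(I_n\mid L)$ tends to $0$ almost
surely. The random measures $\cL(I_n\mid L)$ are independent, since they depend on the increments of
$L$ over disjoint intervals. By Theorem \ref{Thm_weak}, they converge in distribution to
$\cL(S\mid\Xi)$. By the portmanteau theorem and the second Borel--Cantelli lemma, they almost surely
visit infinitely often every set of a countable base that meets $\mathcal S$. This proves the claim.

Next we show that $\mathcal S$ contains every infinitely divisible law on $\RR_+$. Take finitely many
points $(p_i',s_i')$, not necessarily distinct, with $s_i'>0$ and
$p_i'\in\operatorname{supp}(\rho)\setminus\{0\}$. The set $E_\vare:=\{p>\vare,\ s>\vare\}$ has finite
intensity, and it contains these points when $\vare$ is small. With positive probability, the points
of $\Xi$ in $E_\vare$ match the given ones in number and lie as close to them as we wish. The sum of
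$p_js_j$ over the points outside $E_\vare$ is independent of this event, and it tends to $0$ almost
surely as $\vare\downarrow0$. So $\mathcal S$ contains the convolution of the laws that put mass
$p_i'$ at $s_i'$ and mass $1-p_i'$ at $0$.

By Theorem \ref{Thm_rho}, $\operatorname{supp}(\rho)$ contains arbitrarily small positive numbers $p$.
Using $\lfloor x/p\rfloor$ copies of $(p,s)$ and letting $p\downarrow0$, we obtain $s$ times a
Poisson variable with mean $x$. So the closed set $\mathcal S$ contains all finite convolutions of
such laws. These are dense in the infinitely divisible laws on $\RR_+$.

Finally, if $\mu_{t_n}\to\nu$, then \eqref{indep} gives
$\cL((N_{t_n},t_n^{-\alpha}A_{t_n})\mid L)\to\cN(0,1)\otimes\nu$, and we apply the continuous mapping
theorem. Point masses $\nu$ give the normal laws, and gamma laws give the Student laws.
\proofend

The Fisher information at $b=0$ is $\EE(A_T)/\sigma^2=(y_0T+aT^2/2)/\sigma^2$, which is of much
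larger order than the observed information. By \eqref{Girsanov}, the Fisher information of the
conditional model is $\EE_L(A_T)/\sigma^2$. It has the right order, but neither it nor any other
function of $L$ can replace the observed information.

\begin{Thm}\label{Thm_info}
Let $b=0$.

\noindent\textup{(i)} As $T\to\infty$, we have $T^{-\alpha}\EE_L(A_T)\distr\sum_jp_js_j$. The limit is
the positive $1/\alpha$-stable variable with Laplace transform \eqref{condmean}.

\noindent\textup{(ii)} There are no positive $\sigma(L)$-measurable variables $g_T$ such that
$g_T\hb_T\distr\cN(0,1)$ as $T\to\infty$.
\end{Thm}

\noindent{\bf Proof.}
(i) Let $T,x\geq1$, $k\geq2$, $U:=\max_{i\leq k}X^i$ and $\theta:=x^{-1/\alpha}/T$. Put
$\Theta_t:=\exp\{-\theta U_t-R(\theta)\int_0^tU_s\,\dd s\}$. By \eqref{decomp} and It\^o's formula,
$\Theta_t+\theta\int_0^t\Theta_s\,\dd J_s^U$ is a martingale. Using $R(\theta)xT^\alpha\geq c$ and
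\eqref{tail}, we get
\[
 \PP\Bigl(\int_0^TU_t\,\dd t>xT^\alpha\Bigr)\leq C\EE(1-\Theta_T)
 \leq C\kappa_k(\theta^{2\gamma}+\theta T)\leq C\kappa_kx^{-\gamma}.
\]
Let $q_T(x):=\PP_L(\int_0^TX_t^1\,\dd t>xT^\alpha)$. By conditional independence, the left-hand side
above is at least $\EE(1-(1-q_T(x))^k)$. Hence $\PP(q_T(x)>1/k)\leq C\kappa_kx^{-\gamma}$. Take
$x=2^j$ and $k=4^j$, and apply Proposition \ref{Pro_kappa}. Since $q_T$ is non-increasing,
\[
 \sup_{T\geq1}\PP\Bigl(\int_{2^n}^\infty q_T(x)\,\dd x>2^{1-n}\Bigr)
 \leq C\sum_{j\geq n}j^22^{-\gamma j}\to0\qquad\text{as } n\to\infty .
\]
Given $L$, the variables $X_0^1$ and $A_T$ are independent. So comparison gives
\[
 \PP_L(X_0^1\geq y_0)\,\PP_L(A_T>xT^\alpha)\leq q_T(x),
\]
and the first factor is almost surely positive by \eqref{support}. Therefore
$\EE_L((T^{-\alpha}A_T-2^n)^+)\stoch0$ as $n\to\infty$, uniformly in $T\geq1$. For fixed $n$, Theorem
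\ref{Thm_weak} gives $\EE_L((T^{-\alpha}A_T)\wedge2^n)\distr\EE(S\wedge2^n\mid\Xi)$. These limits
increase to $\sum_jp_js_j$, and (i) follows.

(ii) If such $g_T$ existed, then $\EE(|g_T\hb_T|^{2\ii})$ would converge to
$\EE(|Z|^{2\ii})=2^{\ii}\,\Gamma(\frac12+\ii)/\Gamma(\frac12)\ne0$. On the other hand, $g_T^{2\ii}$
is $\sigma(L)$-measurable and has modulus $1$. So Theorem \ref{Thm_weak} yields
\[
 \bigl|\EE(|g_T\hb_T|^{2\ii})\bigr|\leq\EE\bigl|\EE_L(|T^{\alpha/2}\,\hb_T|^{2\ii})\bigr|
 \to\bigl|\EE(|Z|^{2\ii})\bigr|\,\EE\bigl|\EE(S^{-\ii}\mid\Xi)\bigr| .
\]
It remains to see that the last factor is less than $1$. Let $S_1$ and $S_2$ be conditionally
independent copies of $S$ given $\Xi$. By the marking theorem, $S_1=S_0+S'$ and $S_2=S_0+S''$ with
$S_0,S',S''$ independent. Here $S'$ has Laplace exponent
$a(\lambda/c)^{1/\alpha}\int(1-p)\rho(\dd p)$, which is non-zero by Theorem \ref{Thm_rho}. So $S'$
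has a density, and $S_2/S_1$ has no atoms. Consequently
$\EE(|\EE(S^{-\ii}\mid\Xi)|^2)=\EE((S_2/S_1)^{\ii})<1$.
\proofend

\begin{Rem}
The law $\rho$ does not depend on $\delta$. So the limit of $\cL(T^{-\alpha}A_T\mid L)$ is the same,
up to scale, however strong the stable noise is. We have not found a closed form for $\rho$, and we
do not determine the exact growth of $\kappa_k$ within the bounds of Proposition \ref{Pro_kappa}.
\end{Rem}

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Two results from stochastic calculus}

\begin{Thm}{\bf (Meyer--Tanaka formula, Protter \cite[Section IV.7]{Pro})}\label{Thm_Tanaka}
For every real semimartingale $D$ there is a continuous non-decreasing adapted process $\Lambda$, its
local time at $0$, such that $\dd\Lambda$ is carried by $\{s:D_{s-}=D_s=0\}$ and
\[
 D_t^+=D_0^++\int_0^t\one_{\{D_{s-}>0\}}\,\dd D_s
 +\sum_{0<s\leq t}\bigl(\one_{\{D_{s-}>0\}}D_s^-+\one_{\{D_{s-}\leq0\}}D_s^+\bigr)+\tfrac12\Lambda_t .
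\]
\end{Thm}

\begin{Thm}{\bf (van Zanten \cite[Theorem 4.1]{Zan}, scalar case)}\label{Thm_Zanten}
Let $M$ be a continuous local martingale with $M_0=0$. Suppose that
$\langle M\rangle_T/v_T\stoch\eta^2$ for deterministic $v_T\to\infty$ and a random variable
$\eta\in\RR_+$. Then $(M_T/\sqrt{v_T},\eta)\distr(\eta Z,\eta)$ as $T\to\infty$, where $Z$ is standard
normal and independent of $\eta$.
\end{Thm}

\end{document}
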